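# ON THE FLUCTUATIONS OF THE INDEX OF A CLASS OF EVENTS IN A RANDOM SAMPLE

Claude

*Autonomous unpublished manuscript*

## Introduction

The index $\Delta^S(x_1,\dots,x_l)$ of a class of events $S$ is the number of different subsamples that the members of $S$ cut out of $x_1,\dots,x_l$. On the way to their criterion for uniform convergence, Vapnik and Chervonenkis proved a law of large numbers for it ([1], Lemma 4): in independent trials, $l^{-1}\log_2\Delta^S$ tends in probability to a constant $c$. Bernoulli's law of large numbers comes with a normal approximation and with exact exponential asymptotics for the tails. We ask whether this one does too. Does $\log_2\Delta^S$ fluctuate like the number of successes in $l$ trials with success probability $c$?

We assume only that the index is measurable. Let $H(l)=\mathbf E\log_2\Delta^S$. Section 1 shows that, when $H(l)\le l/2$, the binomial Chernoff bound holds for the lower tail, and for the upper tail as far as the level $l-H(l)$.

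Section 2 establishes a large deviation principle. The rate of upward deviations is exactly binomial for every class and every distribution. In particular,
$$\lim_{l\to\infty}\big(\mathbf E\,\Delta^S(x_1,\dots,x_l)\big)^{1/l}=1+c .$$
The rate of downward deviations is not determined by $c$, and we give a formula for it.

Section 3 treats deviations of order $\sqrt l$ when $0<c<1$. Along a set of sample sizes of density one, the variance has exact order $l$, and every limit law of $(\log_2\Delta^S-H(l))/\sqrt l$ is that of a convex nondecreasing function of a standard normal variable, with limiting slope $\sqrt{c(1-c)}$. We give a condition under which the limit is normal, and we determine the closure of the set of all limit laws that arise in this way. An example shows that the exceptional sample sizes cannot be dispensed with. For $c=0$ the variance is $o(l)$, and we do not study the finer scales that then appear.

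The earlier work is as follows. Steele [2] proved almost sure convergence in Lemma 4 of [1]. Talagrand [3] showed that failure of uniform convergence is witnessed by a set of positive measure on which almost every sample is shattered. Vapnik's book ([4], Chapter 3) shows that such a set can be found with measure $c$. We recover this fact below. Boucheron, Lugosi and Massart [5] (see also [6]) proved the Poisson-type bound
$$\mathbf E\exp(\lambda\log_2\Delta^S)\le\exp\{(e^\lambda-1)H(l)\}. \tag{1}$$
Together with Jensen's inequality, it places the limit displayed above between $2^c$ and $e^c$. For a related statistic, the longest increasing subsequence in the regime of linear growth, a binomial upper rate was found by Dubach [7]. Our arguments cover that statistic as well (Subsection 11).

Let $(X,P)$ be a probability space, $S$ a nonempty class of events, and $x_1,x_2,\dots$ independent points with law $P$. The index is the number of sets $\{i\le l:x_i\in A\}$, $A\in S$. As in [1], it is assumed to be $P^l$-measurable for each $l$. A sample of size $l$ is *shattered* if its index is $2^l$. Put
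$$Z_l=\log_2\Delta^S(x_1,\dots,x_l),\qquad H(l)=\mathbf EZ_l,\qquad h_l=H(l)-H(l-1),\qquad c=\lim H(l)/l .$$
We write $Z(T)$ for the binary logarithm of the index of $(x_i)_{i\in T}$, and $N_l(K)$ for the number of $i\le l$ with $x_i\in K$. Finally,
$$\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},\qquad \mathrm{KL}(Q)=\int\ln\frac{dQ}{dP}\,dQ ,$$
with $\mathrm{KL}(Q)=\infty$ unless $Q\ll P$.

## 1. Estimates for a Fixed Sample Size

**1. Weights of the terms of a sample.** Let $D_i$ be the decrease in $Z_l$ caused by deleting $x_i$. Then $0\le D_i\le1$ and $\mathbf ED_i=h_l$. The first lemma is a form of the entropy argument in [5].

**Lemma 1.** *There are measurable functions $w_1,\dots,w_l$ of the sample, with values in $[0,1]$, which are permuted when the sample is permuted and satisfy*
$$\sum_{i=1}^l w_i=Z_l,\qquad \sum_{i\in T}w_i\le Z(T)\quad\text{for all }T\subset\{1,\dots,l\}. \tag{2}$$
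*Moreover $D_i\le w_i$, and*
$$\sum_{i=1}^l2(1-2^{-D_i})\le Z_l. \tag{3}$$

PROOF. Fix the sample and let $(t_1,\dots,t_l)$ be the indicator vector of an induced subsample chosen uniformly at random. Its Shannon entropy in bits is $Z_l$. Let $w_i$ be the conditional entropy of $t_i$ given $t_1,\dots,t_{i-1}$. By the chain rule these numbers sum to $Z_l$. Since conditioning lowers entropy, $\sum_{i\in T}w_i$ is at most the entropy of $(t_i)_{i\in T}$, which is at most $Z(T)$.

There are $2^{Z_l}-2^{Z_l-D_i}$ pairs of induced subsamples that differ only at $i$. Hence the entropy of $t_i$ given all the other coordinates is $2(1-2^{-D_i})$. This is at most $w_i$, which proves (3).

Now replace $w$ by the solution of (2) in $[0,1]^l$ of least Euclidean norm. This solution is unique and depends only on the numbers $Z(T)$, so it is measurable and is permuted with the sample. Taking the complement of $\{i\}$ for $T$ in (2) gives $D_i\le w_i$. The lemma is proved.

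Since $\mathbf Ew_i=H(l)/l$, we have $h_l\le H(l)/l$. Thus $H(l)/l$ is nonincreasing.

We shall use the Efron–Stein inequality in the following form (see [8]): if $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th of them, then $\operatorname{Var}Y\le\sum_i\mathbf E(Y-Y_i)^2$. It gives
$$\operatorname{Var}Z_l\le l\,\mathbf E(D_l-h_l)^2\le l\,h_l(1-h_l). \tag{4}$$
In particular, $Z_l/l\to c$ in probability.

**2. A binomial bound.**

**Theorem 1.** *Put $p=H(l)/l$. If $\lambda\ne0$ and $p\le 1/\lambda-1/(e^\lambda-1)$, then*
$$\mathbf Ee^{\lambda Z_l}\le(1-p+pe^\lambda)^l. \tag{5}$$
*If $0<p\le\frac12$, then*
$$\mathbf P(Z_l\le al)\le e^{-l\,\mathrm{kl}(a,p)}\quad(0<a<p),\qquad \mathbf P(Z_l\ge al)\le e^{-l\,\mathrm{kl}(a,p)}\quad(p<a\le1-p).$$

In its range, (5) sharpens (1). It is an equality when $S$ consists of the finite subsets of $[0,p]$ and $P$ is uniform on $[0,1]$. The proof uses Marton's coupling method [9]; see also [10].

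PROOF. Let $\theta=(e^\lambda-1)/(1-p+pe^\lambda)$. This is the derivative at $p$ of the concave function $f(v)=\ln(1-v+ve^\lambda)$. The hypothesis says that $\theta\ge\lambda$.

Let $y=(y_1,\dots,y_l)$ have density proportional to $e^{\lambda Z_l}$ with respect to $P^l$. Let $Q_i$, with density $q_i$, be the law of $y_i$ given $y_1,\dots,y_{i-1}$. Then
$$\ln\mathbf Ee^{\lambda Z_l}=\lambda\,\mathbf EZ_l(y)-\sum_i\mathbf E\,\mathrm{KL}(Q_i). \tag{6}$$

Construct $x$ and $y$ together, one term at a time. With probability $\int\min(1,q_i)\,dP$, set $\chi_i=1$ and draw $x_i=y_i$ with density proportional to $\min(1,q_i)$. Otherwise set $\chi_i=0$ and draw $x_i$ and $y_i$ independently, with densities proportional to $(1-q_i)_+$ and $(q_i-1)_+$. Then $x$ has law $P^l$, and
$$\mathbf E(\chi_i\mid y)=\min(1,1/q_i(y_i)),\qquad \mathbf E(\chi_i\mid x,y_1,\dots,y_{i-1})=\min(1,q_i(x_i)).$$
By (2), $Z_l(x)\ge\sum\chi_iw_i(y)$ and $Z_l(y)\ge\sum\chi_iw_i(x)$. Use the first inequality if $\lambda>0$ and the second if $\lambda<0$. We find that $\lambda\mathbf EZ_l(y)-\theta H(l)$ is at most
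$$\sum_i\mathbf E\,w_i(y)\big[\lambda-\theta\min(1,1/q_i(y_i))\big]\quad\text{or}\quad\sum_i\mathbf E\,w_i(x)\big[\lambda\min(1,q_i(x_i))-\theta\big],$$
respectively. Since $\lambda\le\theta$ and $0\le w_i\le1$, either sum is at most $\sum_i\mathbf E\int(\lambda q_i-\theta)_+\,dP$.

Let $B=\{\lambda q_i>\theta\}$. The variational inequality $\lambda Q_i(B)-\mathrm{KL}(Q_i)\le f(P(B))$ gives
$$\int(\lambda q_i-\theta)_+\,dP-\mathrm{KL}(Q_i)\le f(P(B))-\theta P(B)\le f(p)-\theta p .$$
Substitution in (6) proves (5).

For the tails apply Markov's inequality with $\lambda=\int_p^a ds/(s(1-s))$. Then $\theta=(a-p)/(p(1-p))$, and $\theta\ge\lambda$ in both of the stated ranges. The theorem is proved.

## 2. Large Deviations

**3. Cores.** A measurable set $K$ will be called a *core* if, for every $n$, $P^n$-almost every sample in $K^n$ is shattered. Sets that differ by a null set are identified. For a core $K$,
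$$Z_l\ge N_l(K)\quad\text{almost surely}. \tag{7}$$
A core of the greatest possible probability will be called *principal*.

Example 1. Let $S$ be the class of open subsets of $[0,1]$. A sample is shattered exactly when its terms are distinct. The complement of the set of atoms of $P$ is the only principal core.

Example 2. Let $S$ consist of the half-spaces $(x,\varphi)\ge1$ in a separable Hilbert space. A sample is shattered exactly when it is linearly independent. So the cores are the sets that meet every finite-dimensional subspace in a null set. Take a countable union of such subspaces with the greatest possible probability. Its complement is the only principal core.

Example 3. Let $P$ be uniform on $[0,1]$, and let $S$ consist of the finite subsets of $[0,\frac12)$ and the finite subsets of $[\frac12,1]$. Both halves are principal cores. Almost surely, $Z_l$ exceeds the larger of the two counts by an amount between 0 and 1.

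Let $\mathcal U$ be the set of measurable functions $g:X\to[0,1]$ with the weak topology of $L_2(P)$. It is compact. Let $B_n\subset X^n$ be the set of samples that are not shattered, and put
$$\tau_n(g)=\int_{B_n}g(x_1)\cdots g(x_n)\,dP^n .$$
The set $B_n$ can be approximated in measure by finite unions of boxes. Hence $\tau_n$ is a uniform limit of polynomials in continuous linear functionals, and is continuous on $\mathcal U$. All the $\tau_n(g)$ vanish if and only if $\{g>0\}$ is a core.

**Lemma 2.** (a) *For every $\beta>0$ there are cores $K_1,\dots,K_k$, an integer $n_0$ and a number $0<\eta<1$ with the following property. If $g\in\mathcal U$ and $\tau_n(g)\le\eta$ for all $n\le n_0$, then $\int_{X\setminus K_j}g\,dP<\beta$ for some $j$.*

(b) *Every sequence of cores whose probabilities tend to the supremum over all cores has a subsequence converging in $L_1(P)$ to a principal core. In particular, the principal cores form a nonempty compact set.*

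PROOF. The open sets $\{g:\int_{X\setminus K}g\,dP<\beta\}$, where $K$ is a core, and $\{g:\tau_n(g)>\eta\}$, where $n\ge1$ and $0<\eta<1$, cover $\mathcal U$. A finite subcover gives (a).

For (b), let $c^*$ be the supremum, and let $g$ be the weak limit of a subsequence of the indicators. All $\tau_n(g)$ vanish, so $c^*=\int g\,dP\le P(g>0)\le c^*$. Thus $g$ is the indicator of a principal core. Weak convergence of indicators to an indicator implies convergence in $L_1$. The lemma is proved.

**4. Main lemma.** We need three known facts.

First, let a partition of $X$ into $r$ cells of positive probability be given; null cells will always be discarded. Let $\widehat Q_l$ be the measure that gives each cell its relative frequency and has constant density on each cell. Then ([11], Section 2.1)
$$\mathbf P(\mathrm{KL}(\widehat Q_l)\ge b)\le(l+1)^re^{-bl}. \tag{8}$$

Second, suppose $P^n(B)\le u<v$. The proportion of $n$-tuples of distinct indices with $(x_{i_1},\dots,x_{i_n})\in B$ exceeds $v$ with probability at most $\exp(-\lfloor l/n\rfloor\,\mathrm{kl}(v,u))$ (Hoeffding [12], Section 5).

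Third, the index of a sample is at most the number of its shattered subsamples (Pajor [13]).

The next lemma is in the spirit of the container theorems [14], [15]: it confines all shattered subsamples, up to a small error, to finitely many sets. Here those sets are obtained by compactness.

**Lemma 3.** *For any $\delta,M>0$ there are cores $K_1,\dots,K_k$ such that, for all large $l$, with probability at least $1-e^{-Ml}$,*
$$Z(T)\le\max_j\#\{i\in T:x_i\in K_j\}+\delta l\quad\text{for all }T\subset\{1,\dots,l\}. \tag{9}$$

PROOF. 1°. Choose $\alpha>0$ such that $\sum_{i\le2\alpha l}\binom li\le2^{\delta l/2}$ for all $l$. Choose $R>1$ with $(M+2)/\ln R\le\alpha$. Apply Lemma 2(a) with $\beta=\alpha/R$. Take $0<\eta'<\eta/3$ so small that $\mathrm{kl}(\eta/3,\eta')\ge2n_0(M+1)$.

Choose a finite partition for which each $K_j$ is a union of cells, and for which there are unions $B_n'$ of products of cells with $P^n(B_n\triangle B'_n)\le\eta'$, $n\le n_0$. By the first two facts, for large $l$ the following conditions hold outside an event of probability $e^{-Ml}$:

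(i) $\mathrm{KL}(\widehat Q_l)\le M+1$;

(ii) for each $n\le n_0$, at most a proportion $\eta/3$ of the $n$-tuples of distinct indices give a point of $B_n\triangle B_n'$.

2°. Assume (i) and (ii), and let $U$ be the index set of a shattered subsample. Let $q$ be the density of $\widehat Q_l$. Define $q_U\le q$ to be $\#\{i\in U:x_i\in C\}/(lP(C))$ on each cell $C$, and put $g=\min(q_U/R,1)$.

No tuple of distinct indices from $U$ gives a point of $B_n$. Since $g\le q_U$, we obtain for $n\le n_0$ and large $l$
$$\tau_n(g)\le\eta'+l^{-n}\#\{(i_1,\dots,i_n)\in U^n:(x_{i_1},\dots,x_{i_n})\in B_n'\}\le\eta'+\frac\eta3+\frac{n^2}l\le\eta .$$
Hence $\int_{X\setminus K_j}\min(q_U,R)\,dP<\alpha$ for some $j$. By (i) and the inequality $q\ln q\ge-1$,
$$\int_{\{q>R\}}q\,dP\le\frac{M+2}{\ln R}\le\alpha .$$
Therefore $\int_{X\setminus K_j}q_U\,dP\le2\alpha$. That is, at most $2\alpha l$ terms of the subsample lie outside $K_j$.

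3°. It follows that any $T$ has at most $2^{\delta l/2}\sum_j2^{\#\{i\in T:\,x_i\in K_j\}}$ shattered subsets. Pajor's inequality gives (9) as soon as $\log_2k\le\delta l/2$. The lemma is proved.

**5. The rate function and the moments of the index.** For $Q\ll P$ let $c(Q)$ be the value of $c$ for trials with law $Q$. Cores will still refer to $P$. The law of large numbers for the logarithm of the likelihood ratio gives the standard implication
$$Q^l(A_l)\to1\quad\Longrightarrow\quad\liminf l^{-1}\ln P^l(A_l)\ge-\mathrm{KL}(Q). \tag{10}$$
For the cores of Lemma 3 we deduce that
$$\max_jQ(K_j)\le c(Q)\le\max_jQ(K_j)+\delta\qquad\text{whenever }\mathrm{KL}(Q)<M. \tag{11}$$
The left inequality follows from (7). If the right one failed, then (9) would fail with $Q^l$-probability tending to one, and (10) would contradict Lemma 3.

By (7) and (11), $c(Q)$ is the supremum of $Q(K)$ over all cores whenever $\mathrm{KL}(Q)<\infty$. In particular, the principal cores have probability $c$, which is the result of [4] mentioned above.

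**Theorem 2.** *Let $I(a)=\inf\{\mathrm{KL}(Q):c(Q)=a\}$. The function $I$ is lower semicontinuous, and for closed $F$ and open $O$,*
$$\limsup_{l\to\infty}\frac1l\ln\mathbf P(Z_l/l\in F)\le-\inf_FI,\qquad\liminf_{l\to\infty}\frac1l\ln\mathbf P(Z_l/l\in O)\ge-\inf_OI .$$
*Moreover, $I(a)=\mathrm{kl}(a,c)$ for $c\le a\le1$, and $I(a)\ge\mathrm{kl}(a,c)$ for $0\le a<c$.*

PROOF. 1°. The densities with $\mathrm{KL}\le b$ form a closed, convex, uniformly integrable set, which is therefore weakly compact in $L_1(P)$. By (11), $c(\cdot)$ is a uniform limit of weakly continuous functions on this set, so its image is compact. The set $\{I\le b_0\}$ is the intersection of these images over $b>b_0$, and hence is closed. The estimate for open sets follows from (10), because $Z_l/l\to c(Q)$ in probability under $Q$.

2°. Take the cores of Lemma 3 and the partition that they generate. Suppose that (9) holds and $\mathrm{KL}(\widehat Q_l)<M$. By (7), (9) and (11), both $Z_l/l$ and $c(\widehat Q_l)$ exceed $\max_j\widehat Q_l(K_j)$ by an amount in $[0,\delta]$.

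Let $F^\delta$ be the closed $\delta$-neighborhood of $F$. We have shown that (9) and $Z_l/l\in F$ together imply $\mathrm{KL}(\widehat Q_l)\ge\min(M,\inf_{F^\delta}I)$. Apply (8), and let $M\to\infty$ and $\delta\to0$. By lower semicontinuity this gives the estimate for closed sets.

3°. For every event $K$ we have $\mathrm{KL}(Q)\ge\mathrm{kl}(Q(K),P(K))$. Let $c(Q)=a$ and $\mathrm{KL}(Q)<\infty$. If $a>c$, use cores with $Q(K)\to a$; they have $P(K)\le c$. If $a<c$, use a principal core; it has $Q(K)\le a$. In both cases $\mathrm{KL}(Q)\ge\mathrm{kl}(a,c)$.

It remains to prove the reverse inequality for $0<c<a\le1$. Let $K$ be principal, and put $Q=aP(\cdot\mid K)+(1-a)P(\cdot\mid X\setminus K)$. Then $\mathrm{KL}(Q)=\mathrm{kl}(a,c)$ and $c(Q)\ge a$. The inequality just proved excludes $c(Q)>a$. The theorem is proved.

**Corollary.** *For $t\ge0$,*
$$\lim_{l\to\infty}\big(\mathbf E(\Delta^S)^t\big)^{1/l}=1-c+c\,2^t .$$
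*For $t<0$ the limit equals $\inf_g\int2^{tg}\,dP$, where $g$ runs over the finite convex combinations of indicators of cores.*

PROOF. By Varadhan's lemma [11], the limit exists and its logarithm is $\sup_a(ta\ln2-I(a))$. This gives the first formula.

Let $t<0$. By (7), $Z_l\ge\sum_ig(x_i)$ almost surely, so the limit is at most the infimum. For the converse, take the cores of Lemma 3 with $M=|t|$. Let $g$ minimize $\int2^{tg}dP$ over the convex hull of their indicators, and let $Q$ have density proportional to $2^{tg}$. Differentiating in the direction $1_{K_j}-g$ shows that $Q(K_j)\le\int g\,dQ$ for each $j$. Since $\mathrm{KL}(Q)\le|t|\ln2<M$, (11) gives $c(Q)\le\int g\,dQ+\delta$. Consequently
$$t\,c(Q)\ln2-\mathrm{KL}(Q)\ge\ln\int2^{tg}\,dP-|t|\delta .$$
Letting $\delta\to0$ completes the proof.

In Example 3, $c=\frac12$ and $I(a)=\infty$ for $a<\frac12$. If only the subsets of one half are kept, $c$ is unchanged and $I(a)=\mathrm{kl}(a,\frac12)$. Thus $c$ does not determine the lower rate.

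## 3. Limit Distributions

Throughout this section $0<c<1$, $\sigma^2=c(1-c)$, and
$$\zeta_l=\frac{Z_l-H(l)}{\sqrt l}.$$
By (4), these variables are bounded in $L_2$. So they are tight, and all their limit laws have mean zero. We write $o_P(b)$ for a variable whose ratio to $b$ tends to zero in probability.

**6. Regular sample sizes.**

**Lemma 4.** *There is a set $L$ of positive integers, of natural density one, such that as $l\to\infty$ in $L$,*
$$h_{l-1}\to c,\qquad h_l\to c,\qquad\frac1{\sqrt l}\sum_{l<n\le l+R\sqrt l}|h_n-c|\to0\quad\text{for every }R. \tag{12}$$

PROOF. Since $h_n\le H(n)/n$, we have $(h_n-c)_+\to0$. The arithmetic means of the $h_n$ tend to $c$. Hence the means of $|h_n-c|$ tend to zero.

For a positive integer $R$, let $u_R(l)$ be the sum of $|h_{l-1}-c|$, $|h_l-c|$ and the last expression in (12). A given $n\ge4R^2$ enters that expression for at most $R\sqrt n$ values of $l$, each time with coefficient at most $\sqrt{2/n}$. So the means of $u_R$ tend to zero, and the same holds for $\sum_R2^{-R}\min(1,u_R)$. A bounded nonnegative sequence whose means tend to zero itself tends to zero along a set of density one. The lemma is proved.

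Fix such a set $L$. If the increments $h_l$ converge, we may take $L$ to be all positive integers.

**Lemma 5.** *For every $\delta>0$ there are principal cores $K_1,\dots,K_k$ such that, along any sequence of sample sizes $n\to\infty$ with $h_n\to c$,*
$$\mathbf E\sum_{i=1}^n|w_i-D_i|=o(n),\qquad\mathbf P\Big(\min_j\sum_{i=1}^n|w_i-1_{K_j}(x_i)|>\delta n\Big)\to0 .$$

PROOF. The expectation equals $H(n)-nh_n=o(n)$.

The function $\psi(u)=2(1-2^{-u})-u$ is concave, vanishes at 0 and 1, and exceeds $\frac1{12}$ at $\frac12$. Thus $\psi(u)\ge\frac16\min(u,1-u)$ on $[0,1]$. By (3), $\mathbf E\sum\psi(D_i)\le H(n)-nh_n$. For $T=\{i:D_i\ge\frac12\}$ it follows that $\sum|w_i-1_T(i)|=o_P(n)$. Now (2) gives
$$|T|=cn+o_P(n),\qquad Z(T)\ge|T|-o_P(n).$$

By Lemma 2(b), there is $0<\delta'<\delta/4$ such that every core of probability at least $c-2\delta'$ is within $\delta/4$ of a principal core in $L_1$. Let $C_1,\dots,C_k$ be the cores of Lemma 3 for $\delta'$ and $M=1$. By (9), with probability tending to one, some $C_j$ contains all but $\delta'n+o_P(n)$ of the terms indexed by $T$.

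Now $N_n(C_j)=nP(C_j)+o_P(n)$ and $P(C_j)\le c$. Hence, with probability tending to one, this $j$ satisfies $P(C_j)\ge c-2\delta'$, and $T$ differs from $\{i:x_i\in C_j\}$ in at most $2\delta'n+o_P(n)$ places. Replace each $C_j$ of probability at least $c-2\delta'$ by a principal core within $\delta/4$ of it, and discard the others. The total error is at most $\frac34\delta n+o_P(n)$. The lemma is proved.

**7. The normal case.**

**Theorem 3.** *Suppose there is only one principal core $K$. Then, as $l\to\infty$ in $L$,*
$$\operatorname{Var}\big(Z_l-N_l(K)\big)=o(l),$$
*and $\zeta_l$ converges in distribution to the normal law with mean $0$ and variance $c(1-c)$.*

PROOF. By the Efron–Stein inequality, the variance is at most $\mathbf E\sum_i|D_i-1_K(x_i)|$. This is $o(l)$ by Lemma 5, since $\delta$ is arbitrary. It remains to apply the de Moivre–Laplace theorem to $N_l(K)$.

The theorem applies to Examples 1 and 2. Its hypothesis can always be secured by an arbitrarily small change of distribution. Indeed, if $K$ is principal and $0<\varepsilon<1$, the measure $(1-\varepsilon)P+\varepsilon P(\cdot\mid K)$ has the same cores as $P$, and $K$ is its only principal core.

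**8. Approximation by a maximum of sums.** Take the cores of Lemma 5. Let $X_1,\dots,X_r$ be the cells of the partition that they generate, and put $\mathbf N_l=(N_l(X_1),\dots,N_l(X_r))$ and $F(\mathbf N_l)=\mathbf E(Z_l\mid\mathbf N_l)$.

**Lemma 6.** $\displaystyle\limsup_{l\in L}\ l^{-1}\,\mathbf E\big(Z_l-F(\mathbf N_l)\big)^2\le2\delta$.

PROOF. Let $s(i)$ be the number of the cell containing $x_i$. By symmetry, $F(\mathbf N_l)$ is also the expectation of $Z_l$ given $s(1),\dots,s(l)$. Apply the Efron–Stein inequality conditionally on these numbers. We obtain
$$\mathbf E(Z_l-F(\mathbf N_l))^2\le l\,\mathbf E|D_l-b|$$
for any $[0,1]$-valued function $b$ of $x_1,\dots,x_{l-1}$ and $s(l)$.

Let $D'_i$ be the decrease in $Z_{l-1}$ caused by deleting $x_i$, and let $w_i$ be the weights of the sample of size $l$. By (2), the variables $w_l-D_l$ and $w_i+w_l-D_l-D_i'$ are nonnegative. Their expectations are $H(l)/l-h_l$ and $2H(l)/l-h_l-h_{l-1}$, which tend to zero in $L$. Hence $\mathbf E|D_i'-w_i|\to0$, uniformly in $i<l$.

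Take for $b$ the mean of the $D_i'$ over those $i<l$ with $s(i)=s(l)$. Let $\bar w_s$ be the mean of the weights in cell $s$. Empty means are set equal to zero. Every cell has positive probability, so $\mathbf E|b-\bar w_{s(l)}|\to0$.

Averaging over cells is a contraction in $\ell_1$ and fixes each vector $(1_{K_j}(x_i))_i$. Therefore
$$\mathbf E|w_l-\bar w_{s(l)}|=\frac1l\mathbf E\sum_i|w_i-\bar w_{s(i)}|\le\frac2l\,\mathbf E\min_j\sum_i|w_i-1_{K_j}(x_i)|\le2\delta+o(1).$$
Together with $\mathbf E|D_l-w_l|\to0$, this proves the lemma.

For a random variable $Y$ put $\|Y\|_l=\mathbf E\min(1,|Y|/\sqrt l)$. This quantity satisfies the triangle inequality.

**Theorem 4.** *For every $0<\varepsilon<1$ there are an integer $J$ and a finite partition of $X$ with the following property. For every large $l\in L$ there are numbers $a_1,\dots,a_J$ and functions $g_1,\dots,g_J:X\to[0,1]$, each constant on the cells and within $\varepsilon$ in $L_1(P)$ of the indicator of a principal core, such that*
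$$\Big\|Z_l-\max_{j\le J}\Big(a_j+\sum_{i=1}^lg_j(x_i)\Big)\Big\|_l\le\varepsilon .$$

PROOF. Inequality (2) gives an affine lower bound for $Z$ when terms are deleted. We shall first enlarge the sample by a multiple of $\sqrt l$ terms, so that all typical count vectors can be reached by deletions. Condition (12) will show that the resulting bound is nearly attained at the original sample.

1°. Take $\delta$ with $2\delta=(\varepsilon/8)^2$, and the corresponding partition. Form an array of independent points with $r$ infinite rows, those in row $s$ having law $P(\cdot\mid X_s)$. For a vector $\mathbf n$ of nonnegative integers, let $[\mathbf n]$ be the sample made of the first $n_s$ points of row $s$, $s\le r$. Let $Z[\mathbf n]$ be the binary logarithm of its index. Then
$$|Z[\mathbf n]-Z[\mathbf n']|\le|\mathbf n-\mathbf n'|_1. \tag{13}$$

Let $\mathbf N,\mathbf N^1,\dots,\mathbf N^J$ be copies of $\mathbf N_l$, and let $\mathbf M^1,\dots,\mathbf M^J$ be copies of $\mathbf N_m$, all independent of each other and of the array. Up to the order of terms, the nested samples $[\mathbf N^j]\subset[\mathbf N^j+\mathbf M^j]$ are distributed as $(x_1,\dots,x_l)\subset(x_1,\dots,x_{l+m})$.

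The centered vectors $\mathbf N/\sqrt l$ converge in distribution. Thus we may fix $J$ so large that
$$\limsup_{l}\big\|\,2\min_j|\mathbf N-\mathbf N^j|_1\big\|_l\le\varepsilon/8. \tag{14}$$
Let $m$ be an integer in $(R\sqrt l,2R\sqrt l]$ that minimizes $|h_{l+m}-c|$. Fix $R$ so large that the event
$$A=\{\mathbf N\le\mathbf N^j+\mathbf M^j\text{ coordinatewise for all }j\}$$
has probability at least $1-\varepsilon/8$ for large $l$. From now on $l\to\infty$ in $L$. By (12),
$$h_{l+m}\to c,\qquad H(l+m)-H(l)=cm+o(\sqrt l). \tag{15}$$

2°. Let $g_j\in[0,1]^r$ be the vector of row means of the weights of the sample $[\mathbf N^j+\mathbf M^j]$. We also regard it as a function on $X$.

Given all the count vectors, the law of these weights is invariant under permutations within rows. Suppose $m$ terms are deleted, $v_s$ of them from row $s$, at positions determined by the count vectors. By the variance formula for sampling without replacement, their total weight differs from $\langle g_j,\mathbf v\rangle$ by a variable with second moment at most $m$. This difference is $o_P(\sqrt l)$.

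On the event $A$ we can pass to $[\mathbf N]$ by deleting $m$ terms. So (2) gives
$$Z[\mathbf N]\ge Z[\mathbf N^j+\mathbf M^j]-\langle g_j,\mathbf N^j+\mathbf M^j-\mathbf N\rangle-o_P(\sqrt l)\quad\text{on }A. \tag{16}$$
If we pass instead to $[\mathbf N^j]$, the slack in (2) is a nonnegative variable with expectation
$$H(l)-\frac{l\,H(l+m)}{l+m}=\frac{m\,H(l+m)}{l+m}-\big(H(l+m)-H(l)\big).$$
This is $o(\sqrt l)$ by (15). Hence
$$Z[\mathbf N^j]=Z[\mathbf N^j+\mathbf M^j]-\langle g_j,\mathbf M^j\rangle+o_P(\sqrt l). \tag{17}$$

Put $a_j=Z[\mathbf N^j]-\langle g_j,\mathbf N^j\rangle$ and $Y=\max_j(a_j+\langle g_j,\mathbf N\rangle)$. By (16) and (17), $Z[\mathbf N]\ge Y-o_P(\sqrt l)$ on $A$. By (13), we always have $Z[\mathbf N]\le Y+2\min_j|\mathbf N-\mathbf N^j|_1$. With (14), this yields $\limsup\|Z[\mathbf N]-Y\|_l\le\varepsilon/4$.

3°. By Lemma 6, $\limsup\|Z[\mathbf N]-F(\mathbf N)\|_l\le\varepsilon/8$. Hence $\limsup\|F(\mathbf N)-Y\|_l\le3\varepsilon/8$.

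By Lemma 5 with $n=l+m$, with probability tending to one each $g_j$ is within $2\delta<\varepsilon$ of the indicator of a principal core. The coefficients $a_j,g_j$ are independent of $\mathbf N$. For large $l$ we can therefore fix values of them that have this property and give $\|F(\mathbf N)-Y\|_l\le\varepsilon/2$. A second use of Lemma 6 replaces $F(\mathbf N_l)$ by $Z_l$. The theorem is proved.

**9. The possible limit laws.** Let $\gamma$ be a standard normal variable and $\mathcal N$ its distribution function. Denote by $\mathcal C_\sigma$ the set of laws of $\phi(\gamma)$, where $\phi$ is convex, nondecreasing and $\sigma$-Lipschitz, and $\mathbf E\phi(\gamma)=0$. The law determines $\phi$, which is its quantile function composed with $\mathcal N$. Weak convergence of laws gives almost everywhere convergence of quantile functions, so $\mathcal C_\sigma$ is weakly closed.

**Theorem 5.** (a) *Every limit law of $\zeta_l$ along a subsequence of $L$ belongs to $\mathcal C_\sigma$. It has a bounded density, and its function $\phi$ satisfies $\phi(u)/u\to\sigma$ as $u\to+\infty$.*

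(b) *Consider all pairs $(S,P)$ with the given $c$ for which $\zeta_l$ converges in distribution along the whole sequence of integers. Their limit laws form a weakly dense subset of $\mathcal C_\sigma$.*

**Corollary.** *For every class and distribution with $0<c<1$,*
$$0<\liminf_{l\in L}\frac{\operatorname{Var}Z_l}l\le\limsup_{l\in L}\frac{\operatorname{Var}Z_l}l\le c(1-c).$$
*A normal limit along a subsequence of $L$ must have variance $c(1-c)$.*

The upper estimate follows from (4) and (12). The lower one holds because no limit law is degenerate. For a normal law $\phi$ is linear, so its slope is $\sigma$.

PROOF OF (a). 1°. Let $\mu$ be the limit law. Let $G$ be the centered Gaussian process on $L_2(P)$ with covariance $\int fg\,dP-\int f\,dP\int g\,dP$. After subtraction of $H(l)$ and division by $\sqrt l$, the maximum in Theorem 4 takes the form
$$\max_j\Big(a_j'+l^{-1/2}\sum_i\Big(g_j(x_i)-\int g_j\,dP\Big)\Big).$$
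Pass to a subsequence along which the $g_j$ converge and the $a_j'$ converge in $[-\infty,\infty]$. Since the $\zeta_l$ are tight and $\varepsilon<1$, the largest of the latter limits is finite. Drop the terms with limit $-\infty$.

By the central limit theorem, the maximum converges in distribution to a finite maximum $W_\varepsilon=\max_j(a_j'+G(g_j))$, where the coefficients now denote the limits. Each $g_j$ is within $\sqrt\varepsilon$ in $L_2$ of the indicator of a principal core. By Theorem 4, the law of $W_\varepsilon$ tends to $\mu$ as $\varepsilon\to0$.

2°. Ehrhard's inequality [16] implies that $t\mapsto\mathcal N^{-1}(\mathbf P(W\le t))$ is concave whenever $W$ is a convex function of a Gaussian vector. So $W_\varepsilon$ has the law of $\phi_\varepsilon(\gamma)$, with $\phi_\varepsilon$ convex and nondecreasing.

Each $G(g_j)$ has standard deviation at most $\sigma+\sqrt\varepsilon$. A union bound on the upper tail shows that the slope of $\phi_\varepsilon$ at $+\infty$, and hence its Lipschitz constant, is at most this number. Letting $\varepsilon\to0$ and passing to the limit in the quantile functions, we find that $\mu\in\mathcal C_\sigma$.

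3°. Fix $0<\eta<\sigma/2$. By Lemma 2(b), the principal cores have a finite $\eta$-net $C_1,\dots,C_k$ in $L_2$, consisting of principal cores. For $\varepsilon\le\eta^2$, assign each $g_j$ to some $C_i$ within distance $2\eta$. Then $W_\varepsilon$ is the largest of the maxima $W_i$ over the nonempty groups. The number $k$ does not depend on $\varepsilon$.

We now vary one Gaussian coordinate, a familiar device for Gaussian maxima (cf. [17]). In group $i$ write $G(g_j)=b_j\gamma_i+G_j'$, where $\gamma_i=G(1_{C_i})/\sigma$ and the vector $G'$ is independent of $\gamma_i$. Then $b_j\ge\sigma-2\eta$. Thus $W_i=f(\gamma_i,G')$, where $f$ increases in its first argument with slope at least $\sigma-2\eta$. For any $u<v$, therefore,
$$\mathbf P(u<W_\varepsilon<v)\le\frac{k(v-u)}{(\sigma-2\eta)\sqrt{2\pi}}.$$
This passes to the limit, so $\mu$ has a bounded density.

Choose $t_0$ such that $\mathbf P(W_\varepsilon>t_0)\ge\frac12$ for all small $\varepsilon$, and choose $b$ with $1-\mathcal N(b)=1/(4k)$. Some group has $\mathbf P(W_i>t_0)\ge1/(2k)$. For this group,
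$$\mathbf P(f(b,G')>t_0)\ge\mathbf P(W_i>t_0,\ \gamma_i\le b)\ge\frac1{4k}.$$
By independence, for $u\ge0$,
$$\mathbf P\big(W_\varepsilon\ge t_0+(\sigma-2\eta)u\big)\ge\frac{1-\mathcal N(b+u)}{4k}.$$
This also passes to the limit. It shows that the slope of $\phi$ at $+\infty$ is at least $\sigma-2\eta$. Since $\eta$ is arbitrary, (a) is proved.

PROOF OF (b). The laws in question lie in $\mathcal C_\sigma$ by (a). Conversely, let the law of $\phi(\gamma)$ belong to $\mathcal C_\sigma$. Taking supporting lines and reducing their slopes slightly, we can approximate $\phi(\gamma)$ in $L_1$ by a variable $\max_{i\le q}(a_i+b_i\gamma)$ with $0\le b_i<\sigma$.

In $[0,1]$ with Lebesgue measure, choose a Borel set $K$ of measure $c$. Choose Borel sets $K_{ij}$, $j\le J_i$, which are conditionally independent given $1_K$, with conditional probabilities $c+(b_i/\sigma)(1_K-c)$. Each has measure $c$, and
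$$G(1_{K_{ij}})=b_i\gamma+s_i\gamma_{ij},\qquad s_i^2=\sigma^2-b_i^2>0,$$
where $\gamma$ and the $\gamma_{ij}$ are independent standard normal variables.

Let $S$ consist of the finite sets contained in some $K_{ij}$. Almost surely $Z_l=\max N_l(K_{ij})+O(1)$. So this class has the given constant $c$, and $\zeta_l$ converges in distribution to the centered version of
$$\max_i\Big(b_i\gamma+s_i\max_{j\le J_i}\gamma_{ij}\Big).$$
The maximum of $J$ independent standard normal variables, minus $\sqrt{2\ln J}$, tends to zero in $L_1$. Take $J_i=\lceil\exp((t+a_i)^2/(2s_i^2))\rceil$ and let $t\to\infty$. The displayed variable, minus $t$, then tends in $L_1$ to $\max_i(a_i+b_i\gamma)$. The theorem is proved.

In Example 3 the limit law is that of $\frac12\big(|\gamma|-\sqrt{2/\pi}\big)$.

**10. Exceptional sample sizes.** The set $L$ cannot be replaced by all positive integers in Theorems 3 and 5(a).

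Example 4. Let $P$ be uniform on $[0,1]$. Put
$$\delta_j=(1-c)2^{-j},\qquad C_j=[0,c+\delta_j),\qquad l_j=16^j,\qquad d_j=\lfloor(c+\tfrac34\delta_j)l_j\rfloor .$$
Let $S_j$ consist of $2^{d_j}$ sets, the $i$th being the set of $x\in C_j$ for which the $i$th binary digit of $x/(c+\delta_j)$ is 1. Let $S$ consist of the members of all the $S_j$ and the finite subsets of $[0,c]$.

Only finitely many members of $S$ meet $[c+\delta_j,1]$, so every core meets this interval in a null set. Hence $[0,c]$ is the only principal core, and Theorem 3 applies.

Now take $l=l_j$. By Chebyshev's inequality, with probability tending to one,
$$N_l(C_{j+1})\le d_j\le N_l(C_j)-j .$$
On this event the members of $S$ contained in $C_{j+1}$ induce at most $2^{d_j}$ subsamples. For large $j$, the classes $S_1,\dots,S_j$ have at most $2^{d_j+1}$ members in all.

On the other hand, given which terms fall in $C_j$, the members of $S_j$ induce independent, uniformly distributed subsets of those terms. Each of these subsets coincides with another with probability at most $2^{-j}$. So at least half of them are distinct with probability tending to one. Therefore
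$$\mathbf P(|Z_{l_j}-d_j|\le2)\to1 .$$
Since the $\zeta_l$ are centered and bounded in $L_2$, it follows that $\zeta_{l_j}\to0$ in probability.

**11. Hereditary properties.** Consider any measurable property of finite samples that holds for the empty sample and is preserved by permutation and by deletion of terms. Let $V_l$ be the greatest size of a subsample of $x_1,\dots,x_l$ having the property. These are the symmetric configuration functions of Talagrand [18]. Examples are the size of the largest shattered subsample, the rank of a sample of vectors, and the length of the longest increasing chain in a planar sample.

Theorems 1–4 and 5(a), with their corollaries, remain true when $Z_l$ is replaced by $V_l$, the index by $2^{V_l}$, and "shattered" by the given property. The special form of the index was used only in Lemma 1 and in step 3° of Lemma 3. For $V_l$, the indicator of a largest subsample having the property solves (2). Each $D_i$ is 0 or 1, so (3) follows from $D_i\le w_i$. Finally, (9) follows directly from step 2° of Lemma 3, with $\alpha\le\delta/2$.
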